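# Dimension-Free Filtering for Densely Coupled Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a recursive filter for networks of $n$ densely interacting hidden Markov chains whose error with $N$ samples is $O(N^{-\kappa})$, uniformly in time and in $n$. The error is measured on the joint law of all $n$ variables, and the interaction may have any fixed strength. We require that one-site transition probabilities are bounded below and that the sensors permit unbiased estimation of the quantities through which the chains interact. The proof shows that the exact filter propagates chaos uniformly in time and forgets at a rate independent of $n$, even when the hidden process needs exponentially long to mix.

## 1 Introduction

Tracking the hidden state of a large system from noisy measurements is a basic task in probabilistic machine learning. For a dynamic Bayesian network with $n$ variables, the Bayes filter is a distribution on exponentially many configurations. The standard particle filter does not remove this cost, since it needs exponentially many particles even when the variables are independent [3].

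Rebeschini and van Handel [18, Remark 1.1] asked for filtering algorithms that are recursive and have error bounds uniform in both time and dimension. They constructed one for interactions that are *short-ranged* and *weak*, with the error measured on small sets of variables. Individual-based epidemic models, populations of neurons and mean field multi-agent systems often have neither property. Every variable can influence every other, and the collective dynamics can be unstable or have several phases.

This paper answers the question for such dense networks, with no smallness condition on the interaction. The usual mean field approximation computes the influence on each variable from its own current beliefs, so its errors are fed back through the dynamics. We compute that influence from the *sensor readings*, which removes the feedback. The resulting product measure stays within bounded relative entropy of the exact filter, and importance sampling over a short window closes the remaining gap.

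### 1.1 Contributions

- We construct a recursive filter whose error is at most $CN^{-\kappa}$ for every bounded function of the whole configuration, with $C$ and $\kappa$ independent of time and dimension (Theorem 1). It also estimates the likelihood to small relative error in polynomial time (Corollary 1).
- We prove uniform-in-time propagation of chaos for the exact filter at any interaction strength (Theorem 2). On any network of in-degree $D$ with couplings of order $1/D$, the relative entropy error per variable is $O(1/D)$.
- We prove that the exact filter of a dense network forgets the initial state in $O(\log n)$ steps, in total variation on all $n$ variables (Theorem 3).

### 1.2 Background

**Localized & Factored Filters.** The block particle filter was analyzed in [18, 19] under weak, finite-range interactions, and the construction is developed further in [13, 14]. Boyen and Koller [4] bound the error of factored beliefs uniformly in time. Their bound takes the one-step projection error as given and uses a contraction rate that deteriorates rapidly with the degree of the network.

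The closest work on dense networks comes from epidemiology. Ju, Heng and Jacob [9] and Rimella, Jewell and Fearnhead [21] build particle proposals from simplified population dynamics. Rimella et al. [22] justify a factored approximation for large populations over a fixed horizon. To our knowledge, no earlier method for these models has an error that can be made arbitrarily small at polynomial cost, uniformly in time and population size.

**Stability & Propagation of Chaos.** Informative observations can stabilize a filter whose signal does not mix [24]. Del Moral and Gerber [6] recently obtained time-uniform particle bounds for unstable signals, but not bounds uniform in the dimension. The forgetting rate in [7] is polynomial in the observability constant of the joint sensor, which is exponentially small for $n$ noisy sensors. Filter stability can also fail in infinite dimension [20]. Without observations, uniform-in-time propagation of chaos requires conditions that exclude phase transitions; see [10].

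**Techniques.** Indexing a nonlinear kernel by an auxiliary empirical measure, in place of the chain's own law, is a device from nonlinear MCMC [1, 25]. Driving a copy of a system by measurements is classical in synchronization [16]. Our stability proof adapts the drift and minorization method [8, 23], with relative entropy as the Lyapunov function. Its minorization step is an entropic form of reverse hypercontractivity [2, 12], which we prove by Marton's coupling [11]. The importance sampling estimate uses the truncation argument of [5].

### 1.3 Common Notation

All spaces are finite. For a measure $\mu$, a function $f$ and a kernel $M$, write $\mu(f)=\sum_x\mu(x)f(x)$, $\mu M(z)=\sum_x\mu(x)M(x,z)$ and $(\mu\otimes M)(x,z)=\mu(x)M(x,z)$. We set $\|\cdot\|_{tv}=\frac12\|\cdot\|_1$ and denote relative entropy by $H(\mu|\lambda)$. Superscripts index variables, which we call *sites*. The marginal of $\mu$ on a set of sites $I$ is $\mu^I$.

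## 2 Sensor-Driven Filters

### 2.1 Densely Coupled Networks

The hidden state is $X_t\in S^n$, where $k=|S|\ge2$, and the observation is $Y_t\in O^n$. Given the past and $X_t=x$, we draw $Y_t\sim G(x,\cdot)$ and $X_{t+1}\sim P(x,\cdot)$ independently, where
$$G(x,y)=\prod_{v=1}^n g^v(x^v,y^v),\qquad P(x,z)=\prod_{v=1}^n p^v(x,z^v).$$
Each $p^v$ may depend on all of $x$. Unless stated otherwise, the law $\mu_0$ of $X_0$ is a product measure.

Let $(\Psi_y\mu)(x)=\mu(x)G(x,y)/\mu G(y)$ be the Bayes update. The predictor $\eta_t=\mathrm{Law}(X_t|Y_{0:t-1})$ and the filter $\pi_t=\mathrm{Law}(X_t|Y_{0:t})$ satisfy
$$\eta_0=\mu_0,\qquad \pi_t=\Psi_{Y_t}\eta_t,\qquad \eta_{t+1}=\pi_tP.$$

**Surrogate Kernels.** We compare $P$ with a kernel
$$\hat P_y(x,z)=\prod_{v=1}^n\hat p^v_y(x^v,z^v),$$
in which a site sees only its own state and the observation $y$. The mismatch between the two is
$$\Delta_y(x)=\sum_{v=1}^n\sum_{j\in S}\big(p^v(x,j)-\hat p^v_y(x^v,j)\big)^2 .$$

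**Assumption 1 (Noise).** All entries of $p^v$ and $\hat p^v_y$ are at least $a>0$.

**Assumption 2 (Observable Interaction).** There is $\Lambda\ge1$ such that $\sum_yG(x,y)\,e^{\Delta_y(x)/\Lambda}\le e$ for every $x$.

Both assumptions are in force throughout. The constant $a$ may be arbitrarily small and $\Lambda$ arbitrarily large.

**Field Interactions.** Our main example is
$$p^v(x,\cdot)=F^v\Big(x^v,\ \sum_uA_{vu}\psi^u(x^u)\Big).\tag{1}$$
Here $A$ is a real $n\times n$ matrix and $\psi^u:S\to\mathbb R^d$. Each $F^v(i,\cdot)$ maps $\mathbb R^d$ to probability vectors with entries at least $a$, and is $1$-Lipschitz for the Euclidean norms. Thus $A$ carries the strength of the interaction.

Suppose that each feature $\psi^u$ has a bounded unbiased estimator $\varphi^u:O\to\mathbb R^d$, meaning that $\sum_og^u(i,o)\varphi^u(o)=\psi^u(i)$ for all $i$ and $|\varphi^u|\le\sigma$. We then take
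$$\hat p^v_y(i,\cdot)=F^v\Big(i,\ \sum_uA_{vu}\varphi^u(y^u)\Big).\tag{2}$$

**Proposition 1.** The kernels (1) and (2) satisfy Assumption 2 with $\Lambda=\max(1,24\sigma^2\|A\|_F^2)$, where $\|\cdot\|_F$ is the Frobenius norm. ♦

In a *dense* network $|A_{vu}|\le\beta/n$, so $\|A\|_F\le\beta$. Hence $\Lambda$ is independent of $n$ for every coupling strength $\beta$.

### 2.2 Application to Filtering

**Factored Filter.** Define
$$\hat\eta_0=\mu_0,\qquad\hat\pi_t=\Psi_{Y_t}\hat\eta_t,\qquad\hat\eta_{t+1}=\hat\pi_t\hat P_{Y_t}.\tag{3}$$
For fixed $y$, both $G(\cdot,y)$ and $\hat P_y$ factor over the sites. All measures in (3) are therefore products, and (3) consists of $n$ separate $k$-state filters.

**Corrected Filter.** Fix $N\ge2$ and put
$$\theta=\frac{a(1-a)}{2\Lambda},\qquad L=\Big\lceil\frac\theta4\log N\Big\rceil .$$
At time $t$, let $s=\max(t-L,0)$ and do the following.

1. Independently for each $i\le N$ and each site $v$, draw $\xi^{i,v}_t\sim\hat\pi^v_t$. Then, for $u=t-1,\dots,s$, draw $\xi^{i,v}_u=j$ with probability proportional to $\hat\pi^v_u(j)\,\hat p^v_{Y_u}(j,\xi^{i,v}_{u+1})$.
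2. Compute the weights
$$W^i=\prod_{u=s}^{t-1}\frac{P(\xi^i_u,\xi^i_{u+1})}{\hat P_{Y_u}(\xi^i_u,\xi^i_{u+1})}.$$
3. Return $\pi^N_t=\sum_iW^i\delta_{\xi^i_t}\big/\sum_iW^i$.

**Simulation.** The algorithm is recursive, since it carries forward only the last $L+1$ observations and factored filters. Besides updating (3), a step uses $O(NLnk)$ operations and at most $NL$ evaluations of $P$. For (1) with fixed $k$ and $d$, an evaluation costs $O(n^2)$, or $O(n)$ if $A$ has bounded rank.

## 3 Convergence Analysis

We measure the error by
$$\mathcal E^N_t=\mathbb E\Big[\sup_{\|f\|_\infty\le1}\mathbb E\big(|\pi^N_t(f)-\pi_t(f)|\ \big|\ Y_{0:t}\big)\Big],$$
where $f$ ranges over all functions on $S^n$ and the observations are drawn from the model. This section states the results and outlines the arguments. Full proofs are in the appendices.

**Theorem 1 (Convergence of the Corrected Filter).** There are $C<\infty$ and $\kappa>0$, depending only on $a$ and $\Lambda$, such that for all $n\ge1$ and $N\ge2$,
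$$\sup_{t\ge0}\ \mathcal E^N_t\le CN^{-\kappa}.$$
♦

Some comments on this result:

- Given the observations, the law of one draw from $\pi^N_t$ is within $CN^{-\kappa}$ of $\pi_t$ in expected total variation on $S^n$.
- For a mean field network, accuracy $\varepsilon$ costs $n\cdot\mathrm{poly}(1/\varepsilon)$ operations per step, at all times.
- The exponent is small. The proof gives $\kappa\ge\exp(-O(\Lambda/a^5))$, and we do not obtain the Monte Carlo rate $1/2$.

The weights also estimate the likelihood $\mathcal L_T=\prod_{t=0}^T\eta_tG(Y_t)$. Let $\bar W_{s,t}$ be the average weight produced by steps 1 and 2 on the window $[s,t]$. With $s(t)=\max(t-L,0)$, set
$$\mathcal L^N_T=\prod_{t=0}^T\hat\eta_tG(Y_t)\ \prod_{t=1}^T\frac{\bar W_{s(t),t}}{\bar W_{s(t),t-1}} .$$

**Corollary 1.** There is $C'=C'(a,\Lambda)$ such that, for $T\ge1$ and $0<\varepsilon\le1$,
$$\mathbb P\big(|\log\mathcal L^N_T-\log\mathcal L_T|>\varepsilon\big)\le C'T^2N^{-\kappa}/\varepsilon .$$
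♦

### 3.1 Large-Population Bounds

**Theorem 2 (Propagation of Chaos).** For every $t\ge0$,
$$\mathbb E\,H(\pi_t|\hat\pi_t)\le\mathbb E\,H(\eta_t|\hat\eta_t)\le\frac{2\Lambda}{a^2}.$$
If $I$ is an independent, uniformly random set of $q$ sites, then $\mathbb E\,H(\pi^I_t|\hat\pi^I_t)\le2\Lambda q/(a^2n)$. ♦

Assumption 1 lets us end each transition by resetting every site independently with probability $a$. These jumps contract relative entropy with respect to any product measure by the factor $1-a$. The mismatch between $P$ and $\hat P_y$ adds $O(\Lambda)$ per step, whatever the current error is. Together these give a drift inequality.

### 3.2 Long-Time Bounds

**Theorem 3 (Forgetting).** There is $c=c(a,\Lambda)>0$ such that, for every initial law $\mu_0$, product or not,
$$\mathbb E\,\big\|\mathrm{Law}(X_t|X_0,Y_{0:t})-\pi_t\big\|_{tv}\le(4+2n\log k)\,e^{-ct}.$$
♦

A minorization of $P$ itself has a constant that is exponentially small in $n$. We minorize on a set of *measures* instead. Two laws within bounded relative entropy of the same product measure, and with bounded mean mismatch, overlap after one transition by an amount independent of $n$. The drift inequality brings the filter back to this set at least half of the time. Proposition 3 gives the general statement, in which $n\log k$ is replaced by the initial relative entropy.

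### 3.3 Large-Sample Bounds

As $N\to\infty$ with the window fixed, steps 1–3 converge to the exact filter restarted from $\hat\eta_s$. By Theorem 2, the restart has bounded relative entropy error, so forgetting makes the bias exponentially small in $L$, with no factor of $n$. A fractional moment of the weights grows at most exponentially in $L$, again with no dependence on $n$. Our choice of $L$ makes both errors polynomially small in $N$.

## 4 Examples

**A Signal That Does Not Mix.** Let $S=O=\{-1,1\}$, let $m(x)$ be the mean of the coordinates, and let $[\cdot]$ denote clipping to $[-\frac34,\frac34]$. Take
$$p^v(x,j)=\tfrac12\big(1+j\,[2m(x)]\big),\qquad g^v(i,o)=\tfrac12(1+\gamma io).$$
If $m(X_t)\ge\frac12$, Hoeffding's inequality gives $m(X_{t+1})\ge\frac12$ except with probability $e^{-n/32}$, and symmetrically for $-\frac12$. The chains started from the two constant configurations thus remain at total variation distance at least $1-2te^{-n/32}$.

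Nevertheless, for every $\gamma\in(0,1]$ our theorems apply with $\varphi(o)=o/\gamma$, $a=1/8$ and $\Lambda=96/\gamma^2$. At $\gamma=0$ the conclusion of Theorem 3 is false, so some condition on the sensors is necessary.

**Epidemics with Sparse Testing.** Let $\psi$ indicate the infectious state, and let the contact weights satisfy $|A_{vu}|\le\beta/n$. Each person is tested with probability $\tau$. A test returns $o=1$ with probability $q_1$ for the infectious and $q_0\ne q_1$ for everyone else, and $o=0$ otherwise. Take $\varphi(o)=(o-q_0)/(\tau(q_1-q_0))$, and $\varphi=0$ for the untested. Then $\Lambda$ is independent of $n$. The sensors need not distinguish the non-infectious states from one another, although Assumption 1 must still hold.

**Networks of Large Degree.** Suppose each row of $A$ has at most $D$ nonzero entries, each of size at most $\beta/D$. Then $\Lambda=O(n/D)$, and by Theorem 2 the factored filter has average one-site relative entropy error $O(1/D)$ at every time. The graph is arbitrary and may be an expander. The order of the bound on the predictor in Theorem 2 cannot be improved by any other product approximation.

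**Proposition 2.** For every even $D$ dividing $n$, there is a model (1) of degree $D$, with $a=1/4$ and $\Lambda=24n/D$, such that $H(\eta_1|\lambda)\ge n/(500D)$ for every value of $Y_0$ and every product measure $\lambda$. ♦

## 5 Conclusion

In a dense network with observable interactions, the filter can be approximated to any accuracy at polynomial cost, uniformly in time and at any fixed coupling strength. Our guarantees assume a well-specified model, finite alphabets and strictly positive transitions. The constants in Theorem 1 are too large to guide practice. It remains open whether $\kappa$ can be made independent of $\Lambda$, and whether structural zeros in the transitions can be allowed.

**Broader Impact.** This work is theoretical. Applied to health or social data, individual-level filters produce inferences about people who were never measured directly, and those inferences need the same protection as the data.

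## A Notation & Basic Estimates

We use the chain rule, joint convexity and data processing for relative entropy. We also use Pinsker's inequality, the $\chi^2$ bound and the variational inequality:
$$2\|\mu-\lambda\|_{tv}^2\le H(\mu|\lambda)\le\chi^2(\mu|\lambda):=\sum_x\frac{(\mu(x)-\lambda(x))^2}{\lambda(x)},\qquad\mu(f)\le H(\mu|\lambda)+\log\lambda(e^f).$$

The following constants depend only on $a$ and $\Lambda$:
$$c_0=\frac2{a(1-a)},\quad B=c_0\Lambda=\frac1\theta,\quad K=\frac4{a^3},\quad R=\frac{9B}a,$$
$$\delta=e^{-4(2KR+1)},\quad b=\frac\delta{6R},\quad c=bB=\frac{a\delta}{54}.$$
Since $a\le1/k\le1/2$ and $\Lambda\ge1$, we have $B\ge8$ and $R\ge18B$.

**Jump Decomposition.** Let $J$ be the kernel that, independently at each site, keeps the state with probability $1-a$ and otherwise redraws it uniformly from $S$. Let $P^\circ$ and $\hat P^\circ_y$ be the product kernels with factors
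$$\frac{p^v-a/k}{1-a}\qquad\text{and}\qquad\frac{\hat p^v_y-a/k}{1-a}.$$
These factors are Markov kernels with entries at least $a/(2(1-a))$, and
$$P=P^\circ J,\qquad\hat P_y=\hat P^\circ_yJ .$$

Let $(M,M')$ be one of the pairs $(P,\hat P_y)$, $(\hat P_y,P)$ or $(P^\circ,\hat P^\circ_y)$. By the lower bounds on the entries, the $\chi^2$ divergences between their factors at $x$ sum to at most $c_0\Delta_y(x)$. Since $1+\chi^2$ is multiplicative and $H$ is additive over products,
$$\sum_z\frac{M(x,z)^2}{M'(x,z)}\le e^{c_0\Delta_y(x)},\qquad H\big(M(x,\cdot)|M'(x,\cdot)\big)\le c_0\Delta_y(x).\tag{4}$$
As $\theta\le1$ and $\theta c_0=1/\Lambda$, Jensen's inequality, (4) and Assumption 2 give
$$\sum_{y,z}G(x,y)P(x,z)\Big(\frac{P(x,z)}{\hat P_y(x,z)}\Big)^\theta\le\sum_yG(x,y)e^{\Delta_y(x)/\Lambda}\le e.\tag{5}$$
The same bound holds with $(P^\circ,\hat P^\circ_y)$ in place of $(P,\hat P_y)$.

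The next lemma is a standard form of Shearer's inequality.

**Lemma 1.** Let $\lambda$ be a product measure, and let $I$ be a random set that contains each site with probability $r$. Then $\mathbb E\,H(\mu^I|\lambda^I)\le rH(\mu|\lambda)$. Moreover, $H(\mu J|\lambda J)\le(1-a)H(\mu|\lambda)$.

*Proof.* Let $X\sim\mu$ and $h_v=\mathbb E\,H(\mathrm{Law}(X^v|X^{<v})\,|\,\lambda^v)$, so that $\sum_vh_v=H(\mu|\lambda)$. By convexity, conditioning on fewer coordinates can only decrease $h_v$. The chain rule therefore gives $H(\mu^I|\lambda^I)\le\sum_{v\in I}h_v$, which proves the first claim.

For the second, let $I$ be the set of sites that $J$ keeps. Then $\mu J$ is the average over $I$ of the product of $\mu^I$ with the uniform law on the other sites, and likewise for $\lambda J$. Apply joint convexity and the first claim. ∎

## B Large-Population Convergence

Our Lyapunov function is
$$V_y(\alpha|\nu)=H(\alpha|\nu)+c_0\,\alpha(\Delta_y).$$

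**Lemma 2 (Drift).** Let $\nu$ and $\lambda$ be product measures, and let $\alpha\ll\nu$ and $\mu\ll\lambda$. Then
$$H(\alpha P|\nu\hat P_y)\le(1-a)V_y(\alpha|\nu),\tag{6}$$
$$\sum_y\mu G(y)\,V_y(\Psi_y\mu|\Psi_y\lambda)\le H(\mu|\lambda)+B.\tag{7}$$

*Proof.* By data processing, the chain rule and (4),
$$H(\alpha P^\circ|\nu\hat P^\circ_y)\le H(\alpha\otimes P^\circ|\nu\otimes\hat P^\circ_y)\le V_y(\alpha|\nu).$$
Since $\nu\hat P^\circ_y$ is a product measure, Lemma 1 gives (6).

Applying the chain rule to $\mu\otimes G$ and $\lambda\otimes G$ in both orders gives
$$H(\mu|\lambda)=H(\mu G|\lambda G)+\sum_y\mu G(y)H(\Psi_y\mu|\Psi_y\lambda).\tag{8}$$
Also, by Assumption 2 and Jensen's inequality,
$$\sum_y\mu G(y)(\Psi_y\mu)(\Delta_y)=\sum_{x,y}\mu(x)G(x,y)\Delta_y(x)\le\Lambda.$$
Together these prove (7). ∎

**Proof of Theorem 2.** Put $D_t=\mathbb E\,H(\eta_t|\hat\eta_t)$. Given $Y_{0:t-1}$, the law of $Y_t$ is $\eta_tG$. Hence (6) and (7) give $D_{t+1}\le(1-a)(D_t+B)$. Since $D_0=0$, we obtain $D_t\le(1-a)B/a=2\Lambda/a^2$. The bound for $\pi_t$ follows from (8), and the bound for its marginals follows from Lemma 1. ∎

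## C Long-Time Convergence

### C.1 A Dimension-Free Minorization

**Lemma 3.** For every product measure $\nu$, all probability measures $\alpha,\mu$ and every $y$,
$$H(\mu|\alpha P)\le K\big[V_y(\alpha|\nu)+H(\mu|\nu\hat P_y)\big].$$

*Proof.* We may assume that the right side is finite.

*One site.* Let $Q$ be a kernel on $S$ with entries at least $a$, and let $\alpha',\mu',\nu'$ be laws on $S$. Put $\tau=\|\mu'-\alpha'Q\|_{tv}$. Draw $X\sim\alpha'$ and $Z'\sim Q(X,\cdot)$. Set $Z=Z'$ with probability $\min(1,\mu'(Z')/\alpha'Q(Z'))$, and otherwise draw $Z$ from $(\mu'-\alpha'Q)_+/\tau$. Then $Z\sim\mu'$.

Given $X=i$, the probability of redrawing is
$$\sum_jQ(i,j)\frac{(\alpha'Q(j)-\mu'(j))_+}{\alpha'Q(j)}\le\frac\tau a .$$
So the conditional law $M(i,\cdot)$ of $Z$ is within $\tau/a$ of $Q(i,\cdot)$ in total variation. A difference $\zeta$ of probability vectors satisfies $\|\zeta\|_2^2\le2\|\zeta\|_{tv}^2$. The $\chi^2$ bound therefore gives
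$$H\big(M(i,\cdot)|Q(i,\cdot)\big)\le\frac{2\tau^2}{a^3}\le\frac2{a^3}\big[H(\alpha'|\nu')+H(\mu'|\nu'Q)\big].\tag{9}$$
The last step uses $\tau\le\|\alpha'-\nu'\|_{tv}+\|\mu'-\nu'Q\|_{tv}$ and Pinsker's inequality.

*All sites.* Generate $(X^v,Z^v)$ for $v=1,\dots,n$ in turn by this construction, with
$$\alpha'=\alpha(\cdot|X^{<v}),\qquad\mu'=\mu(\cdot|Z^{<v}),\qquad\nu'=\nu^v,\qquad Q=\hat p^v_y.$$
Call the resulting kernel $M_v$. The joint law $\Pi$ of $(X,Z)$ has marginals $\alpha$ and $\mu$. Its density with respect to $\alpha\otimes\hat P_y$ is $\prod_vM_v(x^v,z^v)/\hat p^v_y(x^v,z^v)$. Summing the expectations of (9) and using the chain rule yields
$$H(\Pi|\alpha\otimes\hat P_y)\le\frac2{a^3}\big[H(\alpha|\nu)+H(\mu|\nu\hat P_y)\big].\tag{10}$$

*Change of kernel.* Let $f(x,z)=\log(\hat P_y(x,z)/P(x,z))-c_0\Delta_y(x)$. By (4), $(\alpha\otimes\hat P_y)(e^f)\le1$. The variational inequality gives $\Pi(f)\le H(\Pi|\alpha\otimes\hat P_y)$. Consequently,
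$$H(\mu|\alpha P)\le H(\Pi|\alpha\otimes P)=H(\Pi|\alpha\otimes\hat P_y)+\Pi(f)+c_0\alpha(\Delta_y)\le2H(\Pi|\alpha\otimes\hat P_y)+c_0\alpha(\Delta_y).$$
Now use (10) and $K\ge1$. ∎

**Lemma 4 (Overlap).** Let $\nu$ be a product measure. If $V_y(\alpha|\nu)\le R$ and $V_y(\alpha'|\nu)\le R$, then
$$\|\alpha P-\delta\,\alpha'P\|_1\le1-\delta/2.$$

*Proof.* Put $\mu=\alpha'P$. By (6) and Lemma 3, $H(\mu|\alpha P)\le2KR$. The negative part of $\log(\mu/\alpha P)$ is at most $\alpha P/\mu$, so its $\mu$-mean is at most $1$. The positive part thus has $\mu$-mean at most $2KR+1$. By Markov's inequality, the set $E=\{z:\alpha P(z)<\delta\mu(z)\}$ satisfies
$$\mu(E)\le\frac{2KR+1}{\log(1/\delta)}=\frac14 .$$
Therefore
$$\|\alpha P-\delta\mu\|_1=1-\delta+2\|(\delta\mu-\alpha P)_+\|_1\le1-\delta+2\delta\mu(E)\le1-\delta/2.\qquad∎$$

We also need a bound on the entropy of part of a measure. If $\mu$ is a probability measure and $0\le\zeta\le\mu$ has mass $m>0$, then
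$$m\,H(\zeta/m\,|\,\lambda)\le H(\mu|\lambda)+1.\tag{11}$$
This is trivial for $m=1$. For $m<1$, both $\zeta$ and $\mu-\zeta$ are at most $\mu$, so
$$mH\Big(\frac\zeta m\Big|\lambda\Big)+(1-m)H\Big(\frac{\mu-\zeta}{1-m}\Big|\lambda\Big)\le H(\mu|\lambda)-m\log m-(1-m)\log(1-m).$$
The second term on the left is nonnegative, and the binary entropy is at most $\log 2$.

### C.2 Comparing Two Filters

Write $\mathbb P_\mu$, $\mathbb E_\mu$ and $\pi^\mu_t$ for the model and the exact filter with initial law $\mu$. Fix a law $\rho$ and a product law $\lambda$ with full support. For an observation sequence of positive $\mathbb P_\rho$-probability, let $\rho_u$ be the exact predictors started from $\rho$. Let $\lambda_u$ be the factored predictors (3) started from $\lambda$. Put
$$Z_u=V_{y_u}(\Psi_{y_u}\rho_u|\Psi_{y_u}\lambda_u).$$
Call time $u$ *good* if $Z_u\le R$, and let $\ell_t$ count the good times in $\{0,\dots,t-1\}$.

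**Proposition 3.** For all $\mu\ll\rho$ and $t\ge0$,
$$\mathbb P_\rho(\ell_t<t/2)\le(2+H(\rho|\lambda))\,e^{-ct},\tag{12}$$
$$\mathbb E_\mu\big[\|\pi^\mu_t-\pi^\rho_t\|_{tv}\,\mathbf 1\{\ell_t\ge t/2\}\big]\le(2+H(\mu|\lambda))\,e^{-ct}.\tag{13}$$

*Proof of (12).* Under $\mathbb P_\rho$, Lemma 2 gives
$$\mathbb E Z_0\le H(\rho|\lambda)+B,\qquad\mathbb E[Z_{u+1}|Y_{0:u}]\le(1-a)Z_u+B.$$
The ratio $((1-a)z+B+R)/(z+R)$ decreases in $z\ge0$. It equals $1+a/9$ at $z=0$ and $1-4a/9$ at $z=R$. Hence
$$(Z_t+R)\exp\Big(\frac{4a}9(t-\ell_t)-\frac a9\ell_t\Big)$$
is a supermartingale. On $\{\ell_t<t/2\}$ it is at least $Re^{at/6}$. By Markov's inequality, this event has probability at most $(H(\rho|\lambda)+B+R)R^{-1}e^{-at/6}$. Since $1\le B\le R$ and $c\le a/6$, (12) follows.

*Proof of (13).* For a signed measure $\zeta\ll\rho$ and $y=y_{0:t}$, define the unnormalized filter
$$(U_y\zeta)(x_t)=\sum_{x_0,\dots,x_{t-1}}\zeta(x_0)\prod_{u=0}^tG(x_u,y_u)\prod_{u=0}^{t-1}P(x_u,x_{u+1}).$$
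Summing over sequences of positive $\mathbb P_\rho$-probability, set
$$|\zeta|_{t,\rho,\lambda}=\sum_y(1-4c)^{-\ell_t}(1+c)^{-(t-\ell_t)}\inf_{r\in\mathbb R}\|U_y(\zeta-r\rho)\|_1 .$$
This is a seminorm in $\zeta$, and adding a multiple of $\rho$ to $\zeta$ does not change it. We claim that for all $\rho,\lambda$ as above and all probability measures $\mu\ll\rho$,
$$|\mu|_{t,\rho,\lambda}\le1+c+bH(\mu|\lambda).\tag{14}$$

For $t=0$, take $r=0$. Suppose that (14) holds for $t-1$. Fix $y_0$ with $\mu G(y_0)>0$, and write
$$\alpha=\Psi_{y_0}\mu,\qquad\nu=\Psi_{y_0}\lambda,\qquad V=V_{y_0}(\alpha|\nu),\qquad|\cdot|'=|\cdot|_{t-1,\rho_1,\lambda_1}.$$
Both $\rho_1=(\Psi_{y_0}\rho)P$ and $\lambda_1=\nu\hat P_{y_0}$ have full support, so the induction hypothesis applies to every probability measure. Let $\chi(y_0)=1-4c$ if time $0$ is good, and $\chi(y_0)=1+c$ otherwise. The definition of the seminorm gives
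$$|\mu|_{t,\rho,\lambda}=\sum_{y_0}\mu G(y_0)\,\chi(y_0)^{-1}\,|\alpha P|'.$$
By (7) and $bB=c$, it suffices to prove
$$|\alpha P|'\le\chi(y_0)(1+bV).\tag{15}$$
The induction hypothesis and (6) always give
$$|\alpha P|'\le1+c+b(1-a)V.\tag{16}$$

**Case 1: time $0$ is not good.** Then (16) implies (15) directly.

**Case 2: time $0$ is good and $V>R$.** The ratio of the right side of (16) to $1+bV$ decreases in $V$. It is therefore at most
$$1-\frac{b(aR-B)}{1+bR}=1-\frac{8c}{1+bR}\le1-4c,$$
because $bR=\delta/6\le1$.

**Case 3: time $0$ is good and $V\le R$.** Let $\zeta_+$ and $\zeta_-$ be the positive and negative parts of $\alpha P-\delta\rho_1$. By Lemma 4, their masses sum to at most $1-\delta/2$. We have $\zeta_+\le\alpha P$ and $\zeta_-\le\rho_1$. By (6), both $H(\alpha P|\lambda_1)$ and $H(\rho_1|\lambda_1)$ are at most $R$. Apply the induction hypothesis to each nonzero part after normalizing it, and use (11):
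$$|\alpha P|'\le|\zeta_+|'+|\zeta_-|'\le(1+c)(1-\delta/2)+2b(R+1)\le1-b(R-B-2)\le1-4c.$$
Here we used $\delta/2=3bR$ and $R\ge5B+2$. This proves (15), and hence (14).

To conclude, let $\pi,\pi'$ be probability measures. Since $|1-r|\le\|\pi-r\pi'\|_1$, the triangle inequality gives $\|\pi-\pi'\|_{tv}\le\|\pi-r\pi'\|_1$ for every $r$. Now $U_y\mu=\mathbb P_\mu(y)\pi^\mu_t$, and $U_y\rho$ is a positive multiple of $\pi^\rho_t$. So the infimum in $|\mu|_{t,\rho,\lambda}$ is at least $\mathbb P_\mu(y)\|\pi^\mu_t-\pi^\rho_t\|_{tv}$. When $\ell_t\ge t/2$, its coefficient is at least $e^{4c\ell_t-c(t-\ell_t)}\ge e^{ct}$. Thus (14) implies (13). ∎

### C.3 Proof of Theorem 3

Take $\rho=\mu_0$ and let $\lambda$ be uniform, so that $H(\cdot|\lambda)\le n\log k$. Apply (13) with $\mu=\delta_x$ and average over $x\sim\mu_0$. On the remaining event $\{\ell_t<t/2\}$, bound the distance by $1$ and use (12). ∎

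## D Large-Sample Convergence

### D.1 A Uniform Moment Bound

A polynomial rate requires more than a relative entropy bound on the restart. For $\mu\ll\lambda$, let $\|\mu\|_\lambda$ be the $L^{1+\theta}(\lambda)$ norm of the density $\mu/\lambda$.

**Lemma 5.** There is $C_a$, depending only on $a$, such that $\mathbb E\|\eta_t\|_{\hat\eta_t}\le C_a$ for all $t$.

We use the General Hypercontractivity Theorem [15, Chapter 10], which states the following. Let $\lambda$ be a product of finite probability spaces whose atoms all have mass at least $a'$. Let $f=\sum_Ef_E$ be the orthogonal (Efron–Stein) decomposition of $f$, indexed by sets of sites. If $q>2$, $1/q+1/q'=1$ and $0\le\varrho\le(q-1)^{-1/2}(a')^{1/2-1/q}$, then
$$\Big\|\sum_E\varrho^{|E|}f_E\Big\|_2\le\|f\|_{q'} .$$

*Proof of Lemma 5.* Take $a'=a/2$ and $\varrho=\sqrt{1-a}$. The upper bound on $\varrho$ tends to $1$ as $q\downarrow2$, so it holds for some $q=q(a)>2$. Put $\omega=2/q<1$.

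*The jumps.* Let $\lambda$ be a product measure with one-site probabilities at least $a/2$. Let $X\sim\lambda$ and $Z\sim J(X,\cdot)$, and define $J^*f(z)=\mathbb E[f(X)|Z=z]$. If $I$ is the set of kept sites, then $Z$ is a function of $(I,X^I)$ and independent noise. Jensen's inequality and hypercontractivity give
$$\|J^*f\|_2^2\le\mathbb E\big(\mathbb E[f(X)|I,X^I]\big)^2=\sum_E(1-a)^{|E|}\|f_E\|_2^2\le\|f\|_{q'}^2 .$$
We also have $\|J^*f\|_1\le\|f\|_1$. Both bounds extend to complex $f$, since $|J^*f|\le J^*|f|$.

Define $u\in(0,1]$ and $r$ by $1/(1+\theta)=1-u/2$ and $1/r=1-u/q$. The Riesz–Thorin theorem and Hölder's inequality yield
$$\|J^*f\|_{1+\theta}\le\|f\|_r\le\|f\|_1^{1-\omega}\|f\|_{1+\theta}^\omega .$$
For $f=\mu/\lambda$ we have $J^*f=\mu J/\lambda J$ and $\|f\|_1=1$. Hence
$$\|\mu J\|_{\lambda J}\le\|\mu\|_\lambda^{\,\omega}.\tag{17}$$

*The rest of the step.* Fix $Y_{0:t-1}$, and write $\mu=\eta_t$ and $\lambda=\hat\eta_t$. Consider the laws
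$$\Pi(x,y,z)=\mu(x)G(x,y)P^\circ(x,z),\qquad\hat\Pi(x,y,z)=\lambda(x)G(x,y)\hat P^\circ_y(x,z).$$
By (5), $\sum\Pi^{1+\theta}\hat\Pi^{-\theta}\le e\|\mu\|_\lambda^{1+\theta}$. By convexity, passing to the marginals on $(y,z)$ can only decrease the left side. Therefore
$$\sum_y\lambda G(y)\Big[\frac{\mu G(y)}{\lambda G(y)}\,\big\|(\Psi_y\mu)P^\circ\big\|_{(\Psi_y\lambda)\hat P^\circ_y}\Big]^{1+\theta}\le e\|\mu\|_\lambda^{1+\theta}.$$
The $L^1(\lambda G)$ norm of the bracket is at most its $L^{1+\theta}(\lambda G)$ norm, so
$$\mathbb E\Big[\|\pi_tP^\circ\|_{\hat\pi_t\hat P^\circ_{Y_t}}\ \Big|\ Y_{0:t-1}\Big]\le e\,\|\eta_t\|_{\hat\eta_t}.$$

The product measure $\hat\pi_t\hat P^\circ_{Y_t}$ has one-site probabilities at least $a/2$, so (17) applies to it. With $m_t=\mathbb E\|\eta_t\|_{\hat\eta_t}$, Jensen's inequality gives $m_{t+1}\le(em_t)^\omega$. Since $m_0=1$, we may take $C_a=e^{\omega/(1-\omega)}$. ∎

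### D.2 Errors on a Window

Fix $s\le t$ and condition on $Y_{0:s-1}$. Define a probability law on $(x_{s:t},y_{s:t})$ by
$$\mathsf R(x,y)=\hat\eta_s(x_s)\prod_{u=s}^tG(x_u,y_u)\prod_{u=s}^{t-1}P(x_u,x_{u+1}).$$
Define the probability law $\mathsf Q$ in the same way, with $\hat P_{y_u}$ in place of $P$.

The filters of $\mathsf Q$ are the $\hat\pi_u$. Step 1 of the algorithm is backward sampling for $\mathsf Q$, so it draws independent paths from $\mathsf Q(\cdot|Y_{s:t})$. Step 2 evaluates $W=\mathsf R/\mathsf Q$ on these paths. Let $\pi_{s,t}=\mathsf R(X_t\in\cdot\,|Y_{s:t})$, which is the exact filter restarted from $\hat\eta_s$.

Given $Y_{0:s-1}$, the true law of $(X_{s:t},Y_{s:t})$ has density $\eta_s(x_s)/\hat\eta_s(x_s)$ with respect to $\mathsf R$. Suppose that a function $h$ of $Y_{0:t}$ takes values in $[0,1]$, and that $\mathsf R(h)\le2\epsilon$ for every value of $Y_{0:s-1}$, where $\epsilon\le1$. Hölder's inequality and Lemma 5 then give
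$$\mathbb Eh\le\mathbb E\big[\|\eta_s\|_{\hat\eta_s}\,\mathsf R(h)^{\theta/(1+\theta)}\big]\le2C_a\,\epsilon^{\theta/2}.\tag{18}$$

**Lemma 6 (Restart Error).** We have $\pi_{0,t}=\pi_t$, and for $1\le s\le t$,
$$\mathbb E\|\pi_{s,t}-\pi_t\|_{tv}\le\big(2+2\Lambda/a^2+2C_a\big)\,e^{-c\theta(t-s)/2}.$$

*Proof.* The first claim holds because $\hat\eta_0=\eta_0$. For $s\ge1$, the measure $\hat\eta_s$ has full support. Conditionally on $Y_{0:s-1}$, apply Proposition 3 over $t-s$ steps, with $\mu=\eta_s$ and $\rho=\lambda=\hat\eta_s$.

By (13) and Theorem 2, the event that at least half of the times are good contributes at most $(2+2\Lambda/a^2)e^{-c(t-s)}$. By (12), its complement has $\mathsf R$-probability at most $2e^{-c(t-s)}$. Apply (18) to the indicator of that complement. ∎

Let $w=\mathsf R(x|y)/\mathsf Q(x|y)=W\,\mathsf Q(y)/\mathsf R(y)$. For the paths $\xi^i$ sampled on $[s,t]$, set
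$$I_{s,t}(f)=\frac1N\sum_{i=1}^Nw(\xi^i)f(\xi^i_t).$$

**Lemma 7 (Sampling Error).** If $t-s\le L$, then
$$\mathbb E\Big[\sup_{\|f\|_\infty\le1}\mathbb E\big(|I_{s,t}(f)-\pi_{s,t}(f)|\ \big|\ Y_{0:t}\big)\Big]\le N^{-1/4}+4C_aN^{-\theta^2/16}.$$

*Proof.* Given the observations, the summands of $I_{s,t}(f)$ are independent with mean $\pi_{s,t}(f)$. Split each summand according to whether $w\le\sqrt N$.

The part with $w\le\sqrt N$ has second moment at most $\sqrt N$. Its average therefore has mean absolute deviation at most $N^{-1/4}$. The average of the other part has mean absolute deviation at most $2h$, where $h=\mathsf R(w>\sqrt N\,|\,Y_{s:t})$. Neither bound depends on $f$.

Iterating (5) gives $\mathsf R(W^\theta)\le e^L$. By Jensen's inequality, the $\mathsf R$-mean of $(\mathsf Q(y)/\mathsf R(y))^\theta$ is at most $1$. The Cauchy–Schwarz inequality then gives $\mathsf R(w^{\theta/2})\le e^{L/2}$. By Markov's inequality and the choice of $L$,
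$$\mathsf R(h)\le e^{L/2}N^{-\theta/4}\le2N^{-\theta/8}.$$
Now apply (18). ∎

### D.3 Proofs of Theorem 1 & Corollary 1

**Proof of Theorem 1.** Let $s=\max(t-L,0)$. We have $\pi^N_t(f)=I_{s,t}(f)/I_{s,t}(1)$, and $|\pi^N_t(f)|\le1$ when $\|f\|_\infty\le1$. Hence
$$|\pi^N_t(f)-\pi_t(f)|\le|I_{s,t}(1)-1|+|I_{s,t}(f)-\pi_{s,t}(f)|+2\|\pi_{s,t}-\pi_t\|_{tv}.$$
Lemma 7 bounds the first two terms. The last term vanishes if $s=0$. Otherwise $t-s=L\ge\frac\theta4\log N$, and Lemma 6 bounds its mean by a constant times $N^{-c\theta^2/8}$. Since $c\theta^2/8\le\theta^2/16\le1/4$, the theorem holds with $\kappa=c\theta^2/8$. ∎

**Proof of Corollary 1.** The factors of $\mathcal L^N_T$ and $\mathcal L_T$ at time $0$ agree. For $t\ge1$ and $s=s(t)$, we have
$$\bar W_{s,t}=I_{s,t}(1)\frac{\mathsf R(Y_{s:t})}{\mathsf Q(Y_{s:t})},\qquad\mathsf Q(Y_t|Y_{s:t-1})=\hat\eta_tG(Y_t).$$
So the ratio of the factors at time $t$ is
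$$\frac{I_{s,t}(1)}{I_{s,t-1}(1)}\cdot\frac{\pi_{s,t-1}PG(Y_t)}{\pi_{t-1}PG(Y_t)} .$$
Given $Y_{0:t-1}$, the mean distance of the last fraction from $1$ is at most $2\|\pi_{s,t-1}-\pi_{t-1}\|_{tv}$. By Lemmas 6 and 7, this fraction, $I_{s,t}(1)$ and $I_{s,t-1}(1)$ each have mean distance at most $C_1N^{-\kappa}$ from $1$, for some $C_1=C_1(a,\Lambda)$.

By Markov's inequality and a union bound, all $3T$ quantities lie within $\varepsilon/(6T)$ of $1$, except with probability $18C_1T^2N^{-\kappa}/\varepsilon$. Since $|\log(1+r)|\le2|r|$ for $|r|\le\frac12$, the log-likelihood error is then at most $\varepsilon$. ∎

## E Analysis of Field Interactions

**Proof of Proposition 1.** The case $A=0$ is trivial. Otherwise fix $x$ and let $Y\sim G(x,\cdot)$. Define vectors in $(\mathbb R^d)^n$ by
$$\Xi_u=\big(A_{vu}(\varphi^u(Y^u)-\psi^u(x^u))\big)_{v\le n}.$$
They are independent and centered, and $|\Xi_u|^2\le4\sigma^2\sum_vA_{vu}^2$. The Lipschitz property gives $\Delta_Y(x)\le|\sum_u\Xi_u|^2$.

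Pinelis's inequality [17, Theorem 3.5] states that independent centered vectors in a Hilbert space with $\sum_u\operatorname{ess\,sup}|\Xi_u|^2\le M$ satisfy
$$\mathbb P\Big(\Big|\sum_u\Xi_u\Big|\ge r\Big)\le2e^{-r^2/(2M)}.$$
Take $M=4\sigma^2\|A\|_F^2$. For $\Lambda\ge6M$,
$$\mathbb Ee^{\Delta_Y(x)/\Lambda}=1+\int_0^\infty e^r\,\mathbb P(\Delta_Y(x)>\Lambda r)\,dr\le1+\int_0^\infty2e^{-2r}\,dr=2.\qquad∎$$

**Proof of Proposition 2.** Let $S=O=\{-1,1\}$ and let $\mu_0$ be uniform. Split the sites into groups of size $D$, and let $m^v(x)$ be the mean of $x$ over the group of $v$. Take
$$p^v(x,j)=\tfrac12\big(1+\tfrac12j\,m^v(x)\big),\qquad g^v(i,o)=\tfrac12\big(1+\tfrac12io\big).$$
This has the form (1), with $A_{vu}=1/(2D)$ inside groups, $\psi(i)=i$, $\varphi(o)=2o$, and the field clipped to $[-\frac12,\frac12]$. Thus $a=1/4$ and $\Lambda=24n/D$.

Among product measures, $H(\eta_1|\lambda)$ is minimized by the product $\lambda$ of the marginals of $\eta_1$. The groups are independent under $\eta_1$, so it suffices to show that each contributes at least $1/500$.

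Given $Y_0$, the variables $X^v_0$ are independent with variance $3/4$. Two distinct sites of a group therefore have covariance $3/(16D)$ under $\eta_1$. Let $S_1$ and $S_2$ be the centered sums over the two halves of the group, each divided by $\sqrt{D/2}$. Then $\eta_1(S_1S_2)=3/32$.

Under $\lambda$, the two sums are independent, and Hoeffding's lemma gives $\lambda(e^{rS_i})\le e^{r^2/2}$ for all real $r$. Let $\Gamma$ be an independent standard Gaussian variable. For $0\le r\le\frac12$,
$$\lambda(e^{rS_1S_2})\le\lambda(e^{r^2S_1^2/2})=\mathbb E\,\lambda(e^{r\Gamma S_1})\le\mathbb Ee^{r^2\Gamma^2/2}=(1-r^2)^{-1/2}\le e^{r^2}.$$
By the variational inequality, the group contributes at least $3r/32-r^2$. At $r=3/64$ this equals $9/4096>1/500$. ∎
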